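# GRAPH TRANSFORMERS AND MONADIC SECOND-ORDER LOGIC: A SHORT PROOF BY LOCAL REPLACEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that transformers with logarithmic precision and average-hard attention express every property definable in *monadic second-order logic* (MSO) on graphs of bounded treewidth. The existing proof makes a transformer compute a tree decomposition and run a tree automaton on it. Our transformer computes no decomposition. It repeatedly replaces a constant-size part of the graph by a smaller, logically equivalent one, until the whole graph fits into one token. It has $\mathcal O(n)$ layers and constant width, and runs in fixed-parameter tractable (FPT) time $\mathcal O(n^3)$, or $\mathcal O(n^2)$ with masks. The earlier bound was $\mathcal O(n^3\log n)$. We also recover the $\mathcal O(n\log n)$ bound for inputs that include a nice, balanced decomposition. Beyond elementary graph theory, the proof uses two textbook facts about MSO.

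## 1 INTRODUCTION

Logic is a standard measure of what graph learning architectures can compute. MSO is a natural benchmark, since it defines connectivity, $3$-colorability and Hamiltonicity, yet is tractable on graphs of bounded treewidth (Courcelle, 1990). Anonymous (2026, Theorem 4.3), henceforth *the source paper*, proved a counterpart for transformers. On such graphs, every MSO property is expressed by a graph transformer in FPT $\mathcal O(n^3\log n)$ time. If a nice, balanced tree decomposition is supplied, FPT $\mathcal O(n\log n)$ time suffices.

Most of that proof concerns tree decompositions. It simulates the recursive algorithm of Bodlaender (1996), including the dynamic program of Bodlaender & Kloks (1996). It then makes the decomposition nice, balances it, converts it to a labeled tree and simulates an automaton.

We avoid these steps by using graph reduction, a method due to Arnborg et al. (1993). Replacing a subgraph by an equivalent one preserves the answer. The difficulty is to show that a further replacement always exists and can be found. Two observations settle this. First, bounded treewidth implies a separator property that is visibly MSO-definable, so replacements preserve it automatically. Second, this property alone yields a replaceable subgraph that a token can find with constantly many lookups.

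**Main contributions.**

- We prove both parts of the source paper's main theorem without a treewidth algorithm, tree automata, Courcelle's theorem or graph minor theory.
- We prove the required reduction result from scratch, by choosing one minimal vertex set.
- We lower the depth and running time when no decomposition is given, keep the embedding dimension constant, and use no scratch tokens.

**Structure of the paper.** Sections 2 and 3 cover earlier work and definitions. Section 4 states the theorem and the two graph lemmas behind it. Section 5 compares the bounds, and Section 6 discusses limitations. Appendix A contains the complete proofs.

## 2 RELATED WORK

**Transformers and logic.** Ahvonen et al. (2025) characterize graph transformers without positional encodings by means of logic. We work in the model of the source paper, whose node and edge tokens follow Sanford et al. (2024). Retrieving a token with a quadratic attention score is a standard device, used also in Appendix A.3 of the source paper.

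**General simulations.** Li et al. (2026) and Brösamle (2026) simulate word RAMs by transformers with chain of thought. The latter also shows that exact-match attention can be evaluated cheaply, an idea our masks share. One could approach the theorem by adapting such a simulation to the present model and running a linear-time model checker. That argument would still contain the proof of the model checker. The recent one of Korhonen et al. (2026), for example, builds a decomposition by calling the approximation algorithm of Korhonen (2021).

**Graph reduction.** This is the closest earlier work. Arnborg et al. (1993) recognize MSO-definable classes of bounded treewidth by finitely many replacement rules. Bodlaender & Hagerup (1998) find linearly many reducible subgraphs by inspecting bounded portions of adjacency lists; see also Bodlaender & van Antwerpen-de Fluiter (2001). We take both ideas, replacement and truncated lists, from these papers, but invoke none of their results.

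Our argument is shorter in two places. For an arbitrary sentence, the classical method also preserves the condition "treewidth at most $k$". That requires a substantial theorem, such as the finiteness of its forbidden minors or the finite congruence of Lagergren & Arnborg (1991). We preserve a weaker condition that can be written down directly. We also need just one reducible subgraph per round, so no counting argument is required.

**Separators and composition.** Our separator property, and the step of splitting a connected set along a separator of its neighborhood, come from treewidth approximation (Reed, 1992; Robertson & Seymour, 1995). Lemma A.1 is the usual Feferman–Vaught composition argument (see Makowsky, 2004). What we add is the use of the separator property as the invariant of the reduction, the direct proof of Lemma 4.7, and the resulting transformer.

## 3 PRELIMINARIES

**Transformers.** A layer consists of multi-head attention followed by a token-wise ReLU network (MLP) of constant depth. Queries, keys and values are linear in the token states. Attention is *average-hard*: a head returns the mean of the values at the positions of highest score. A head may have a mask, computed from the layer's input, that restricts the positions each token sees. There are no residual connections or normalization, and numbers have $\mathcal O(\log n)$ bits. Position $p\in\{1,\dots,N\}$ carries the encoding $(p,p^2,1)$, which is the source paper's encoding without the rescaling of $p$.

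**Graph theory.** Graphs are finite, simple and undirected. For a vertex set $C$, let $\Gamma(C)$ be the set of its neighbors outside $C$. An edge *touches* $C$ if it has an end in $C$.

A tree decomposition is a rooted tree with a bag $B_t$ of vertices at each node $t$. Every vertex and edge lies in some bag, and the bags containing a given vertex form a subtree. The width is the largest bag size minus one, and the treewidth is the least possible width. Let $V_t$ be the union of the bags at or below $t$. A vertex of $V_t\setminus B_t$ occurs only in bags below $t$, so all its neighbors lie in $V_t$.

Let $\mathcal G^{n,k}$ be the class of nonempty graphs with at most $n$ vertices and treewidth at most $k$. These graphs have at most $kn$ edges. Of a *nice* decomposition we use only that nodes have at most two children and that the root bag is empty. A *balanced* decomposition has height $\mathcal O(\log n)$. As in the source paper, a supplied decomposition has $\mathcal O(n)$ nodes.

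**Monadic second-order logic.** We view a graph as a structure whose elements are its vertices and edges, with a predicate for vertices and an incidence relation. MSO quantifies over elements and sets of elements, so both $\mathrm{MSO}_1$ and $\mathrm{MSO}_2$ are covered.

A graph may carry a tuple $\bar z$ of distinct vertices, called *terminals*. For a fixed $q\ge1$, write $(X,\bar z)\equiv(X',\bar z')$ if both satisfy the same formulas of quantifier rank at most $q$. The equivalence classes are called *types*. We use two facts (Libkin, 2004, Section 7.2).

- **(F1)** For each number of terminals there are finitely many types.
- **(F2)** Two structures are equivalent iff Duplicator wins the following $q$-round game. In each round, Spoiler picks an element or a set in one structure, and Duplicator picks an object of the same kind in the other. Duplicator wins if the terminals and chosen elements define a partial isomorphism that respects membership in the chosen sets.

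By (F2), equivalence of two given graphs is decidable.

**Parameterized complexity.** Time is the number of operations on $\mathcal O(\log n)$-bit words in a forward pass. Masked pairs are not scored, as is necessary for any subquadratic bound, including the source paper's. We do count the time needed to compute our masks. A bound is *FPT* if its hidden constant is a computable function of $k$ and the sentence.

## 4 TRANSFORMERS EXPRESS MSO BY SHRINKING THE GRAPH

We state the theorem in Section 4.1 and its combinatorial core in Section 4.2.

### 4.1 TRANSFORMERS DECIDE MSO PROPERTIES

The next two definitions follow the source paper.

**Definition 4.1 (Graph encoding).** The vertices are named $1,\dots,|V|$. The input has a token $(i,0,1,0)$ for each vertex $i$ and a token $(i,j,0,1)$ for each edge $ij$. A supplied decomposition adds one token per node, holding its index and bag, and one token per (parent, child) pair. Flags mark the kind of each token and the root.

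**Definition 4.2 (Expressibility).** A function *expresses* a property $P$ if it takes the same value on two graphs exactly when they agree on $P$.

**Theorem 4.3.** *Fix $k$ and an MSO sentence $\varphi$. For every $n$, there are graph transformers with the following bounds that output $\mathbf 1[G\models\varphi]$ at every token, for every $G\in\mathcal G^{n,k}$. In particular, they express the property defined by $\varphi$.*

1. *Given $G$ alone: $\mathcal O(n)$ layers and FPT time $\mathcal O(n^3)$ without masks, or $\mathcal O(n^2)$ with masks.*
2. *Given also a nice, balanced tree decomposition of width at most $k$: $\mathcal O(\log n)$ layers and FPT time $\mathcal O(n\log n)$ with masks.*

*In both cases the embedding dimension, number of heads and MLP size depend only on $k$ and $\varphi$, and no tokens are added to the input.*

*Proof sketch.* For part 1, read the vertex token $(i,0,1,0)$ as an edge from $i$ to a new vertex $0$. The input is then the edge list of a connected graph. In each round, every token explores a constant-size region around its edge. The first token that sees a large subgraph with a small boundary announces a smaller equivalent subgraph, and the affected tokens rewrite themselves. After $\mathcal O(n)$ rounds the graph has constant size. For part 2, types are computed from the leaves to the root. The full proof is in Section A.4. □

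### 4.2 LARGE SEPARABLE GRAPHS ARE LOCALLY REDUCIBLE

The following property takes the place of treewidth during the reduction.

**Definition 4.4 (Separability).** A graph $H$ is *$s$-separable* if, for every set $W$ of at most $2s+1$ vertices, there is a set $S$ of at most $s$ vertices such that each component of $H-S$ contains at most $s$ vertices of $W$.

**Lemma 4.5.** *For each $s$, being $s$-separable is MSO-definable. Every graph of treewidth less than $s$ is $s$-separable.*

A token cannot read all the edges at a vertex of high degree, so we truncate. Given $s,c\ge1$, put
$$b=3s+1,\qquad R=b(c+1).$$
For each vertex $u$, let $L(u)$ consist of any $\min(\deg u,\,c+1)$ edges at $u$. Draw an *arrow* $u\to w$ whenever $uw\in L(u)$. The *ball* of $v$ is the set of vertices reachable from $v$ along at most $R$ arrows. It has at most $(c+2)^R$ vertices.

**Definition 4.6 (Reducible set).** For a vertex set $U$, let $X_U$ be the graph formed by the edges in $\bigcup_{u\in U}L(u)$ and their ends. A vertex of $X_U$ is *interior* if it lies in $U$ and has degree at most $c$ in $H$. The other vertices of $X_U$ are its terminals. The set $U$ is *reducible* if $X_U$ has more than $c$ edges and at most $b$ terminals.

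Every edge at an interior vertex belongs to $X_U$. Thus $X_U$ meets the rest of $H$ only in its terminals.

**Lemma 4.7.** *If $H$ is connected, $s$-separable and has more than $c$ edges, then some ball contains a reducible set.*

*Proof sketch.* Take a minimal connected set that has at most $2s$ neighbors and touches more than $c$ edges. By separability, deleting at most $b$ vertices breaks it into parts that each touch at most $c$ edges. Following arrows inside the set therefore stays within a ball and leaves only deleted vertices as terminals. The full proof is in Section A.2. □

## 5 IMPLICATIONS FOR TRANSFORMER SIZE

The table compares the two constructions when no decomposition is supplied. When one is supplied, both use $\mathcal O(\log n)$ layers and $\mathcal O(n\log n)$ time.

| | Source paper | Theorem 4.3 |
|---|---|---|
| Layers | $\mathcal O(n\log n)$ | $\mathcal O(n)$ |
| Time | $\mathcal O(n^3\log n)$ | $\mathcal O(n^3)$, or $\mathcal O(n^2)$ with masks |
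| Embedding dimension | $\mathcal O(\log n)$ | $\mathcal O(1)$ |
| Scratch tokens | $\mathcal O(n)$ | none |

All rounds of our construction have the same weights. Apart from initialization and readout, each of our transformers is therefore one looped block of constant size.

## 6 DISCUSSION & CONCLUSION

A transformer can decide MSO properties on graphs of bounded treewidth using only comparisons and exact-match lookups. In part 1, a tree decomposition appears only in the analysis, to show that the input is separable.

**Limitations.** We do not reprove that transformers can output tree decompositions (Theorem 4.4 of the source paper), since the main theorem no longer depends on it. Our constants are computable but enormous, and we claim no improvement in them. Like the original result, ours assumes hard attention and says nothing about training.

**Future work.** Performing many replacements at once, as Bodlaender & Hagerup (1998) do, should reduce the depth in part 1. We do not know an equally short proof of such a bound.

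## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

Appendix A proves every numbered lemma and theorem. It uses no result of the source paper.

## REFERENCES

V. Ahvonen, M. Funk, D. Heiman, A. Kuusisto, and C. Lutz. Expressive power of graph transformers via logic. arXiv:2508.01067, 2025.

Anonymous. On graph transformer expressivity: A monadic second-order logic perspective. Submission to ICLR 2027, 2026.

S. Arnborg, B. Courcelle, A. Proskurowski, and D. Seese. An algebraic theory of graph reduction. *Journal of the ACM*, 40(5):1134–1164, 1993.

H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25(6):1305–1317, 1996.

H. L. Bodlaender and T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM Journal on Computing*, 27(6):1725–1746, 1998.

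H. L. Bodlaender and T. Kloks. Efficient and constructive algorithms for the pathwidth and treewidth of graphs. *Journal of Algorithms*, 21(2):358–402, 1996.

H. L. Bodlaender and B. van Antwerpen-de Fluiter. Reduction algorithms for graphs of small treewidth. *Information and Computation*, 167(2):86–119, 2001.

M. Brösamle. Latest exact match attention. arXiv:2609.25802, 2026.

B. Courcelle. The monadic second-order logic of graphs. I. Recognizable sets of finite graphs. *Information and Computation*, 85(1):12–75, 1990.

T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. In *FOCS*, 2021.

T. Korhonen, D. Lokshtanov, and S. Saurabh. Courcelle's theorem in truly linear FPT. arXiv:2607.11230, 2026.

J. Lagergren and S. Arnborg. Finding minimal forbidden minors using a finite congruence. In *ICALP*, 1991.

Y. Li, A. Svete, A. Sabharwal, and W. Merrill. Efficiently representing algorithms with chain-of-thought transformers. arXiv:2606.19697, 2026.

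L. Libkin. *Elements of Finite Model Theory*. Springer, 2004.

J. A. Makowsky. Algorithmic uses of the Feferman–Vaught theorem. *Annals of Pure and Applied Logic*, 126:159–213, 2004.

B. A. Reed. Finding approximate separators and computing tree width quickly. In *STOC*, 1992.

N. Robertson and P. D. Seymour. Graph minors. XIII. The disjoint paths problem. *Journal of Combinatorial Theory, Series B*, 63(1):65–110, 1995.

C. Sanford, B. Fatemi, E. Hall, A. Tsitsulin, M. Kazemi, J. Halcrow, B. Perozzi, and V. Mirrokni. Understanding transformer reasoning capabilities via graph algorithms. arXiv:2405.18512, 2024.

## A APPENDIX

### A.1 EQUIVALENT SUBGRAPHS CAN BE EXCHANGED

**Lemma A.1.** *Let $X$ and $Y$ be edge-disjoint graphs whose common vertices are the entries of $\bar z$. Suppose that $(X',\bar z)\equiv(X,\bar z)$ and that $X'$ has no other vertex in $Y$. Then $X'$ and $Y$ are edge-disjoint, and $(X'\cup Y,\bar y)\equiv(X\cup Y,\bar y)$ for every tuple $\bar y$ of terminals in $Y$.*

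*Proof.* Since $q\ge1$, the same pairs of terminals are adjacent in $X$ and in $X'$. This gives edge-disjointness.

Fix a winning strategy for Duplicator on $(X,\bar z)$ and $(X',\bar z)$. It must answer a non-terminal by a non-terminal, and a set by a set containing the same terminals. On the two unions, Duplicator copies any element of $Y$ and answers other elements by this strategy. She answers a set by copying its part in $Y$ and applying the strategy to its part in $X$ or $X'$. The two answers agree on $\bar z$. Every incidence lies within one side of the union, so she wins. Now apply (F2). □

### A.2 SEPARABLE GRAPHS CONTAIN REDUCIBLE SETS

*Proof of Lemma 4.5.* With variables ranging over vertex sets, separability reads
$$\forall W\Big(|W|\le 2s+1\to\exists S\big(|S|\le s\wedge\forall K\,(K\text{ connected}\wedge K\cap S=\emptyset\to|K\cap W|\le s)\big)\Big).$$
Connectivity and constant bounds on cardinality are MSO-definable, so this is an MSO sentence.

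Now take a decomposition of $H$ with bags of size at most $s$, and let $|W|\le2s+1$. If $|W|\le s$, take $S=\emptyset$. Otherwise, choose a deepest node $t$ with $|V_t\cap W|>s$ and take $S=B_t$. A component of $H-S$ either lies in $V_{t'}$ for a child $t'$ of $t$, or avoids $V_t$. In the first case it has at most $s$ vertices of $W$ by the choice of $t$. In the second it has at most $(2s+1)-(s+1)=s$. □

*Proof of Lemma 4.7.* Choose an inclusion-minimal connected vertex set $C$ that has $|\Gamma(C)|\le2s$ and touches more than $c$ edges. One exists because $V(H)$ qualifies. Pick $v\in C$, and let $S$ be a separator for $W=\Gamma(C)\cup\{v\}$ as in Definition 4.4. Put $A=W\cup S$, so $|A|\le b$. We claim that
$$\text{every component }D\text{ of }H[C\setminus A]\text{ touches at most }c\text{ edges.}\tag{1}$$
Indeed, $\Gamma(D)\subseteq A$, and $D$ lies in one component $K$ of $H-S$. Hence $\Gamma(D)\subseteq S\cup(K\cap W)$, which gives $|\Gamma(D)|\le2s$. Since $v\notin D$, the minimality of $C$ gives (1).

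Let $U$ be the set of vertices reachable from $v$ along arrows without leaving $C$. We check three properties.

*$U$ lies in the ball of $v$.* A simple path in $C$ from $v$ starts in $A$ and visits at most $b$ vertices of $A$. Each visit is followed by a possibly empty stretch inside one component $D$. The vertices of this stretch are entered by distinct edges touching $D$, so there are at most $c$ of them. The path thus has at most $b(c+1)=R$ vertices.

*$X_U$ has more than $c$ edges.* If some $u\in U$ has degree greater than $c$, then $|L(u)|=c+1$. Otherwise every edge at a vertex of $U$ gives an arrow out of that vertex. Then $U=C$ by connectivity, and $X_U$ contains all edges touching $C$.

*$X_U$ has at most $b$ terminals.* Let $w\notin A$ be a vertex of $X_U$. Since $\Gamma(C)\subseteq A$, we have $w\in C$. Each vertex of $X_U$ is in $U$ or is the head of an arrow from $U$, so $w\in U$. By (1), $w$ has degree at most $c$ and is therefore interior. Thus all terminals lie in $A$. □

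### A.3 TRANSFORMER PRIMITIVES

Let $M=\mathcal O(n)$ be an upper bound on the number $N$ of tokens. Besides its positional encoding, each token stores constantly many *registers* with values in $\{0,\dots,N\}$. One of them holds its position. We use two operations, each performed by all tokens at once.

- **Local step.** The *pattern* of a token is the outcome of all comparisons among its registers and the constants $0$ and $1$. Each register is overwritten by a register or by one of these constants, selected by a fixed function of the pattern. This includes evaluating any fixed finite table on data stored as bits.
- **Lookup.** Three fixed tuples of registers serve as *query*, *key* and *value*. For a constant $r$, each token receives the positions and values of the first $r$ tokens whose key equals its query. Missing matches are reported as zeros.

**Lemma A.2.** *Each operation is computed exactly by $\mathcal O(1)$ layers of constant size with $\mathcal O(\log n)$ precision. It takes time $\mathcal O(N^2)$ without masks and $\mathcal O(N)$ with masks.*

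*Proof.* Suppose that a token holds $a\in\{1,\dots,N\}$. The score
$$2ap-p^2=a^2-(a-p)^2$$
is uniquely maximized at position $p=a$. With $a$ equal to the token's own position, this head preserves its state, and we include such a head in every layer. With any other register $a$, the head fetches $a^2$ from the positional encoding. For $a=0$ it fetches $1$, and the MLP subtracts $\operatorname{ReLU}(1-a)$ to correct this.

*Local steps.* For registers $a,a'$ and bits $\beta,\beta_1,\dots,\beta_m$, we have
$$\mathbf 1[a\le a']=\operatorname{ReLU}(a'-a+1)-\operatorname{ReLU}(a'-a),$$
$$\beta_1\wedge\dots\wedge\beta_m=\operatorname{ReLU}\Big(\sum_i\beta_i-m+1\Big),\qquad \beta a=\operatorname{ReLU}\big(a-M(1-\beta)\big).$$
The MLP computes the indicator of each of the constantly many patterns, multiplies it by the selected register or constant, and sums the results.

*Lookups.* First let $r=1$. After the squares have been fetched, a token with query $x$ gives the token at position $p$ with key $y$ the score
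$$\big\langle(2Mx,-M,-1),\,(y,\|y\|^2,p)\big\rangle=M\|x\|^2-M\|x-y\|^2-p.$$
Squared distances are integers, and positions differ by less than $M$. The unique maximizer is therefore the first token with a nearest key. The head returns its position, key and value. A local step erases them if the key differs from $x$.

For general $r$, append to each key a bit that is initially $0$, and make $r$ passes. In each pass, a token with query $x$ and key $y$ looks up both $(x,0)$ and $(y,0)$. It sets its bit if the second lookup returns its own position. The first lookup in pass $j$ then returns the $j$-th match.

*Cost.* All numbers are integers of magnitude $\mathcal O(M^3)$, and an unmasked layer costs $\mathcal O(N^2)$. The outcome is unchanged if each head is masked to one position per token. That position is $\max(a,1)$ for a positional head. For a lookup it is the first exact match, or the token itself if there is none. All first matches are found in $\mathcal O(N)$ time by radix sorting the keys and queries together, since these are tuples of constant length over $\{0,\dots,N\}$. □

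### A.4 TRANSFORMERS DECIDE MSO PROPERTIES

*Proof of Theorem 4.3, part 1.* Let $G^+$ be $G$ with a new vertex $0$ adjacent to all others. The first two coordinates of the input tokens list exactly the edges of $G^+$. There are at most $M=(k+1)n$ of them. Adding $0$ to every bag shows that $G^+$ has treewidth at most $k+1$. By Lemma 4.5, it is $s$-separable for $s=k+2$.

Let $\varphi^+$ say that some vertex is adjacent to all others and that deleting it leaves a model of $\varphi$. This is an MSO sentence, obtained by relativizing the quantifiers of $\varphi$. Any two vertices adjacent to all others are exchanged by an automorphism, so $G^+\models\varphi^+$ iff $G\models\varphi$.

**Choice of constants.** Let $q$ bound the quantifier ranks of $\varphi^+$ and of the sentence "the graph is connected, is $s$-separable and has an edge".

Call $c\ge1$ *good* if every graph $X$ with at most $b$ terminals, no isolated vertices, and
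$$c<|E(X)|\le(c+2)^{b(c+1)+1}$$
is equivalent to one with fewer vertices and fewer edges. Good values exist. By (F1), for some $m$, every type with at most $b$ terminals has a member with at most $m$ vertices. A graph with more than $m^2$ edges has more vertices and more edges than that member, so $c=m^2$ is good.

Whether a given $c$ is good is a finite check. We fix the least good $c$, which is thus computable from $k$ and $\varphi$. The displayed range covers $X_U$ for every reducible subset $U$ of a ball.

**Invariant.** Each token has a bit marking it *live* or *dead*. The live tokens list, once each, the edges of a graph $H\equiv G^+$. Initially all tokens are live and $H=G^+$. By the choice of $q$, any such $H$ is connected, is $s$-separable and has an edge. In particular, its edge list determines it.

Let $L(u)$ consist of the first $c+1$ live edges at $u$, or all of them if there are fewer. A token that knows the name $u$ can obtain $L(u)$, with positions. It looks up the live tokens having $u$ as first end, then those having $u$ as second end, and merges the results in a local step.

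**One round.**

1. *Explore.* Each live token starts from the two ends of its edge. It then fetches $L(u)$ for every vertex $u$ it has seen, and does this $R+1$ times in all. It now holds the lists of all vertices in the balls of both ends, in constantly many registers.

2. *Propose.* The token tests whether either ball contains a reducible set $U$. If so, it selects one, together with a graph $X'$ equivalent to $X_U$ that has fewer vertices and fewer edges. The terminals keep their names, and the other vertices of $X'$ take distinct names of interior vertices of $X_U$. Its *proposal* lists the positions holding $X_U$, assigns the edges of $X'$ to some of them, and marks the rest dead.

3. *Replace.* All tokens look up the first token that has a proposal. Each token whose position occurs in that proposal updates itself accordingly. If there is no proposal, the graph is unchanged. All working registers are then cleared.

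Step 2 is a single local step. Indeed, $\deg u\le c$ iff $|L(u)|\le c$, so the pattern of the registers determines the balls, their reducible subsets, and each $X_U$ with its terminals up to isomorphism. We fix a choice of $U$ and $X'$ for each pattern in advance. The proposal then consists of bits and copies of registers. A round therefore uses constantly many operations.

**Correctness.** Let $Y$ be $H$ without the edges and interior vertices of the selected $X_U$. The round turns $H=X_U\cup Y$ into $X'\cup Y$, so Lemma A.1 preserves the invariant. While $H$ has more than $c$ edges, Lemma 4.7 provides a ball containing a reducible set. Its center is an end of a live edge, so there is a proposal and the number of edges falls.

After $M$ rounds, at most $c$ tokens are live. Every token reads all of them in one lookup and evaluates $\varphi^+$ on $H$ in a local step. By the invariant, the result is $\mathbf 1[G\models\varphi]$. We used $\mathcal O(n)$ operations, all with computable tables, so Lemma A.2 gives the stated bounds. □

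*Proof of Theorem 4.3, part 2.* Let $q\ge1$ bound the quantifier rank of $\varphi$. For a node $t$, let $G_t$ have vertex set $V_t$ and the edges of $G$ that touch $V_t\setminus B_t$. Its terminals are the vertices of $B_t$ in their stored order. At the root, $G_t=G$.

Let $Y_t$ be the graph on the union of $B_t$ and the children's bags, with those edges of $G$ that lie inside this union but not inside $B_t$. Then $G_t$ is the edge-disjoint union of $Y_t$ and the graphs $G_{t'}$ of the children $t'$. Each $G_{t'}$ meets the rest exactly in $B_{t'}$. Apply Lemma A.1 once per child. It shows that the type of $G_t$ is determined by the children's types and by $Y_t$ with its bags marked, up to isomorphism.

Since $Y_t$ has at most $3(k+1)$ vertices, (F1) makes this dependence a finite table. To compute the table, start with an empty list of graphs. Repeatedly attach at most two listed graphs to each possible marked $Y_t$, and add the result if its type is new. By (F1), the list stabilizes.

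With constantly many lookups, the token of $t$ finds its children, their bags, and the edges among the vertices of $Y_t$. It then proceeds in rounds. In each round it reads its children's states, and once their types are all known it obtains its own from the table. Leaves do so immediately.

After $\mathcal O(\log n)$ rounds, the root holds the type of $G$ and hence the bit $\mathbf 1[G\models\varphi]$. One more lookup gives this bit to every token. By Lemma A.2, the transformer has $\mathcal O(\log n)$ layers and runs in time $\mathcal O(n\log n)$ with masks. □
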